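# A Short Proof of Time-constrained Capture in Three-agent Cooperative Pursuit-Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Kumar and Mukherjee gave sliding mode laws by which a faster defender meets a pursuer, or the evader it protects, at a prescribed time or with a prescribed time-margin. This paper gives a short, self-contained proof of their capture theorem. The time-to-go is split into a dot product and a cross product, whose derivatives are immediate. One identity then covers all four defender laws, and one scalar integral gives the settling time. The pursuer may maneuver arbitrarily, with bounded acceleration and bounded estimation error. As in the original argument, the commands are assumed executable, the deviation angle acute, and the settling time shorter than the engagement. Capture at a prescribed time also requires that the pursuer not reach the evader earlier. The two laws for intercepting the pursuer are treated with their original gains and bounds, and the three companion results with small stated corrections.

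## 1 Introduction

A vehicle under attack can improve its chances by working with a second, faster vehicle. This leads to an engagement among an *evader*, a *pursuer* and a *defender*. The defender is *aggressive* if it goes for the pursuer, and *defensive* if it joins the evader ahead of the pursuer.

The kinematics of such engagements were studied by Boyell [1]. Cooperative strategies were later obtained from linearized models [2] and from sliding mode control of the nonlinear model [3]. A separate line of work concerns deviated pursuit, in which a vehicle keeps a fixed angle to the line-of-sight (LOS). Its capture time against a non-maneuvering target has a classical closed form [4, 5], which was used for impact time control in [6, 7].

Sinha, Kumar and Mukherjee [8] combined these themes. Their main result, Theorems 2 and 3 of [8], says that an aggressive defender removes its time-to-go error in a fixed time and then captures the pursuer on schedule. Their Theorems 4 and 5 are the defensive analogues, and their Theorem 1 concerns the evader. The argument starts from a stated formula for the derivative of the time-to-go, carries out a Lyapunov computation for each law, and invokes the fixed-time lemma of Polyakov [9]. We know of no other proof of these theorems.

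The present proof has the following features.

- The time-to-go is written as a multiple of $I-H\tan\delta$, where $I$ is a dot product, $H$ is the relative angular momentum, and $\delta$ is the deviation angle. Its dynamics against a maneuvering target then take one application of the product rule.
- The four defender laws are written as four choices of one input $U$. The error equation for each becomes a subtraction of two short expressions.
- No stability theorem or guidance formula is taken on trust. The terminal step, that zero range and zero time-to-go occur together, is also proved.

The ingredients are classical. The expression $I-H\tan\delta$ is the time-to-go of [4, 5, 8] in vector notation. For $\delta=0$, differentiating $I$ is the familiar way to find the capture time in Bouguer's chase problem; see [10] for an elementary treatment of that problem. The settling time bound is Polyakov's [9], and its derivation by direct integration is standard [11, 12]. The guidance laws are those of [8]. Our contribution is the shorter route through them.

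Section 2 fixes the model. Section 3 proves the scalar estimate and applies it to the evader. Section 4 proves the capture theorems, Section 5 discusses their hypotheses, and Section 6 concludes.

## 2 Planar Three-agent Model

Agent $i\in\{\mathrm P,\mathrm E,\mathrm D\}$ has position $p_i$ and velocity $V_i=v_i(\cos\gamma_i,\sin\gamma_i)$. The speed $v_i$ is constant, and $\dot\gamma_i=a_i/v_i$, where the lateral acceleration $a_i$ is measurable and $|a_i|\le a_i^{\max}$. Differential equations are understood almost everywhere.

For a pair $ij\in\{\mathrm{EP},\mathrm{DP},\mathrm{DE}\}$, put
$$z=p_j-p_i=r_{ij}(\cos\lambda_{ij},\sin\lambda_{ij}),\qquad \delta_{ij}=\gamma_i-\lambda_{ij},\qquad \delta_{ji}=\gamma_j-\lambda_{ij}.$$

The evader and the defender have a measurable estimate $\hat a_{\mathrm P}$ of the pursuer's acceleration. We use only that the error $\tilde e=a_{\mathrm P}-\hat a_{\mathrm P}$ satisfies $|\tilde e|\le\tilde e_{\max}$.

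**Lemma 1.** *For any pair with $r=r_{ij}>0$ and $\lambda=\lambda_{ij}$, let $I=\langle z,V_i+V_j\rangle$ and $H=z\times\dot z=r^2\dot\lambda$. Then*
$$\dot I=v_j^2-v_i^2-r(a_i\sin\delta_{ij}+a_j\sin\delta_{ji}),\tag{1}$$
$$\dot H=r(a_j\cos\delta_{ji}-a_i\cos\delta_{ij}),\tag{2}$$
$$\ddot r=r\dot\lambda^2+a_i\sin\delta_{ij}-a_j\sin\delta_{ji}.\tag{3}$$

*Proof.* We have $\dot z=V_j-V_i$ and $\dot V_k=a_k(-\sin\gamma_k,\cos\gamma_k)$. Hence
$$\langle z,\dot V_k\rangle=-ra_k\sin(\gamma_k-\lambda),\qquad z\times\dot V_k=ra_k\cos(\gamma_k-\lambda).$$
The product rule gives (1) and (2). Equation (3) follows because $\langle z,\ddot z\rangle/r=\ddot r-r\dot\lambda^2$. ∎

## 3 Guidance of the Evader

Each law has its own parameters $\zeta,\xi,\alpha,\beta,\kappa,\epsilon>0$, with $\alpha\kappa<1<\beta\kappa$. Define
$$g(x)=(\zeta x^\alpha+\xi x^\beta)^\kappa,\qquad S(\sigma,\delta)=\big[g(|\sigma|)+\epsilon\sec\delta\big]\operatorname{sign}\sigma,$$
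$$t_*=\frac1{\zeta^\kappa(1-\alpha\kappa)}+\frac1{\xi^\kappa(\beta\kappa-1)}.$$
As usual in sliding mode control, $\operatorname{sign}0$ may take any value in $[-1,1]$.

**Lemma 2.** *Let $\sigma$ be locally absolutely continuous on $[0,T)$, with*
$$\dot\sigma=-S(\sigma,\delta)+d,\qquad |d|\le\epsilon\sec\delta.$$
*Then $|\sigma|$ is nonincreasing, and $\sigma=0$ on $[t_*,T)$.*

*Proof.* Almost everywhere, the derivative of $|\sigma|$ is at most $-g(|\sigma|)$ where $\sigma\ne0$, and is zero where $\sigma=0$. So $|\sigma|$ is nonincreasing. If $\sigma(t)\neq0$, divide by $g(|\sigma|)$ and integrate over $[0,t]$:
$$t\le\int_{|\sigma(t)|}^{|\sigma(0)|}\frac{dx}{g(x)}<\int_0^1\frac{dx}{(\zeta x^\alpha)^\kappa}+\int_1^\infty\frac{dx}{(\xi x^\beta)^\kappa}=t_*.\qquad∎$$

**Theorem 1.** *Suppose that on $[0,T)$ we have $r_{\mathrm{EP}}>0$, $|\delta_{\mathrm{EP}}|<\pi/2$ and $\epsilon\ge\tilde e_{\max}/r_{\mathrm{EP}}$, and that the evader applies*
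$$a_{\mathrm E}=\sec\delta_{\mathrm{EP}}\big[-2\dot r_{\mathrm{EP}}\dot\lambda_{\mathrm{EP}}+\hat a_{\mathrm P}\cos\delta_{\mathrm{PE}}+r_{\mathrm{EP}}S(\dot\lambda_{\mathrm{EP}},\delta_{\mathrm{EP}})\big].$$
*Then $\dot\lambda_{\mathrm{EP}}=0$ on $[t_*,T)$.*

*Proof.* By (2), $\ddot\lambda_{\mathrm{EP}}=-S(\dot\lambda_{\mathrm{EP}},\delta_{\mathrm{EP}})+\tilde e\cos\delta_{\mathrm{PE}}/r_{\mathrm{EP}}$. Apply Lemma 2. ∎

**Remark 1.** Theorem 1 of [8] asks for $\epsilon>\tilde e_{\max}$. The computation there has $\sec\delta_{\mathrm{EP}}$ in the disturbance term, where (2) gives $1/r_{\mathrm{EP}}$. That condition implies ours as long as $r_{\mathrm{EP}}\ge1$ in the chosen unit of length.

## 4 Aggressive and Defensive Stances of the Defender

Let $\mathrm X$ be the agent that the defender must meet: $\mathrm X=\mathrm P$ in the aggressive stance and $\mathrm X=\mathrm E$ in the defensive one. We assume $v_{\mathrm D}>v_{\mathrm X}$. From now on $z,r,\lambda,I,H$ refer to the pair $\mathrm{DX}$, and
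$$\delta=\delta_{\mathrm{DX}},\qquad\phi=\delta_{\mathrm{XD}},\qquad K=v_{\mathrm D}^2-v_{\mathrm X}^2,\qquad S=S(\sigma,\delta).$$
The deviated pursuit time-to-go $\tau$ and an auxiliary coefficient $b$ are defined by
$$\tau=\frac{r\,[v_{\mathrm D}+v_{\mathrm X}\cos(\delta+\phi)]}{K\cos\delta},\qquad b=\frac{r\sin(\delta+\phi)}{K\cos\delta}.\tag{4}$$
Every defender law in [8] has the form
$$a_{\mathrm D}=v_{\mathrm D}\dot\lambda+\frac{v_{\mathrm D}K\cos^2\delta}{H}\,U\tag{5}$$
for some input $U$.

**Lemma 3.** *Let $r>0$ and $|\delta|<\pi/2$ on $[0,T)$.*

*(a) Under the law (5), $\dot\tau=-1-U-b\,a_{\mathrm X}$.*

*(b) We have $\tau\ge r/(v_{\mathrm D}+v_{\mathrm X})>0$. If $T<\infty$, then $r\to0$ as $t\uparrow T$ if and only if $\tau\to0$.*

*Proof.* (a) Since $I=r(v_{\mathrm D}\cos\delta+v_{\mathrm X}\cos\phi)$ and $H=r(v_{\mathrm X}\sin\phi-v_{\mathrm D}\sin\delta)$, definition (4) reads
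$$K\tau=I-H\tan\delta.$$
Differentiate, using (1) and (2). The two terms $\mp ra_{\mathrm D}\sin\delta$ cancel, leaving
$$K\dot\tau=-K-ra_{\mathrm X}(\sin\phi+\cos\phi\tan\delta)-H\dot\delta\sec^2\delta.\tag{6}$$
The middle term is $-Kb\,a_{\mathrm X}$. As $\dot\delta=a_{\mathrm D}/v_{\mathrm D}-\dot\lambda$, the law (5) says that the last term is $-KU$.

(b) The inequality is immediate from (4), and shows that $\tau\to0$ forces $r\to0$. Conversely, let $r\to0$. The velocities are Lipschitz, so they have limits at $T$. With $W=V_{\mathrm D}(T)-V_{\mathrm X}(T)\neq0$, we have $z(t)=(T-t)(W+o(1))$. Therefore
$$\cos\delta\to\frac{\langle W,V_{\mathrm D}(T)\rangle}{|W|\,v_{\mathrm D}}\ge\frac{v_{\mathrm D}-v_{\mathrm X}}{|W|}>0,$$
and (4) gives $\tau\to0$. ∎

Let $T\in(0,\infty]$ be the end of the engagement, that is, the first time at which $r$ or $r_{\mathrm{EP}}$ vanishes. The next assumption spells out the setting in which the argument of [8] takes place. Section 5 explains why some such assumption is needed.

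**Assumption 1.**

(i) The closed loop has a solution on $[0,T)$ with $|\delta|<\pi/2$. The command (5) is defined and applied without saturation at almost every time. In direct cooperation, where the command divides by $\dot r_{\mathrm{EP}}$, this rate does not vanish on $[0,T)$.

(ii) The parameters are tuned so that $t_*<T$.

### 4.1 Indirect Cooperation

Here the defender is given a meeting time $T_f$ in advance. Its error is $\sigma=\tau-(T_f-t)$.

**Theorem 2.** *Let Assumption 1 hold, and let the defender use (5) with*
$$U=S-b\,\hat a_{\mathrm P},\quad \epsilon\ge\sup_t\frac{r\,\tilde e_{\max}}{K}\qquad(\mathrm X=\mathrm P),$$
$$U=S,\quad \epsilon\ge\sup_t\frac{r\,a_{\mathrm E}^{\max}}{K}\qquad(\mathrm X=\mathrm E).$$
*Then $\sigma=0$ on $[t_*,T)$. Unless the pursuer reaches the evader before $T_f$, the defender first meets $\mathrm X$ exactly at time $T_f$.*

*Proof.* By Lemma 3(a), $\dot\sigma=-S+d$, where $d=-b\tilde e$ if $\mathrm X=\mathrm P$ and $d=-b\,a_{\mathrm E}$ if $\mathrm X=\mathrm E$. Since $|b|\le r\sec\delta/K$, Lemma 2 applies. Thus $\tau=T_f-t$ on $[t_*,T)$.

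By Lemma 3(b), $T\le T_f$, and $r(T)=0$ if and only if $T=T_f$. If $T<T_f$, it must therefore be $r_{\mathrm{EP}}$ that vanishes at $T$. ∎

**Remark 2.** Substituting these two inputs in (5) gives the laws of Theorems 2 and 4 of [8]. The settling time in the latter is printed without the exponents $\kappa$ on $\zeta$ and $\xi$. We prove it with the exponents, as it appears in the other four theorems. The two versions agree for $\kappa=1$, the value used in the simulations of [8].

### 4.2 Direct Cooperation

Here the defender tracks the pursuer's estimated time-to-go, $\theta=-r_{\mathrm{EP}}/\dot r_{\mathrm{EP}}$, with a margin $t_m>0$. Its error is $\sigma=\tau-\theta+t_m$. Since $\dot\theta=-1+r_{\mathrm{EP}}\ddot r_{\mathrm{EP}}/\dot r_{\mathrm{EP}}^2$, equation (3) gives
$$\dot\theta=-1+f-q\,a_{\mathrm P},\qquad f=\frac{r_{\mathrm{EP}}\big(r_{\mathrm{EP}}\dot\lambda_{\mathrm{EP}}^2+a_{\mathrm E}\sin\delta_{\mathrm{EP}}\big)}{\dot r_{\mathrm{EP}}^2},\qquad q=\frac{r_{\mathrm{EP}}\sin\delta_{\mathrm{PE}}}{\dot r_{\mathrm{EP}}^2}.\tag{7}$$
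The evader reports its own acceleration, so we put $\hat a_{\mathrm E}=a_{\mathrm E}$.

**Theorem 3.** *Let Assumption 1 hold, and let the defender use (5) with*
$$U=S-f+q\,\hat a_{\mathrm P}-b\,\hat a_{\mathrm X},\qquad \epsilon\ge\sup_t\Big(\frac{r_{\mathrm{EP}}}{\dot r_{\mathrm{EP}}^2}+\frac rK\Big)\tilde e_{\max}.$$
*Then $\sigma=0$ on $[t_*,T)$, and the pursuer does not reach the evader during the engagement. If $T<\infty$, the defender meets $\mathrm X$ at time $T$, and $\theta(T)=t_m$. Moreover, $T<\infty$ whenever $\tilde e_{\max}>0$.*

*Proof.* Subtracting (7) from Lemma 3(a) gives
$$\dot\sigma=-S+q\tilde e-b\,(a_{\mathrm X}-\hat a_{\mathrm X}).$$
The last two terms have total size at most $\epsilon\sec\delta$. By Lemma 2, $\theta=\tau+t_m>t_m$ on $[t_*,T)$. This says that $-r_{\mathrm{EP}}/t_m<\dot r_{\mathrm{EP}}<0$, so
$$r_{\mathrm{EP}}(t)\ge r_{\mathrm{EP}}(t_*)\,e^{-(t-t_*)/t_m}.$$
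Hence $r_{\mathrm{EP}}$ cannot vanish at a finite $T$. If $T<\infty$, then $r(T)=0$, and Lemma 3(b) gives $\theta(T)=t_m$.

Finally, the condition on $\epsilon$ gives $\dot r_{\mathrm{EP}}^2\ge r_{\mathrm{EP}}\tilde e_{\max}/\epsilon$. So on $[t_*,T)$ the function $\sqrt{r_{\mathrm{EP}}}$ decreases at rate at least $\tfrac12\sqrt{\tilde e_{\max}/\epsilon}$. This forces $T<\infty$ if $\tilde e_{\max}>0$. ∎

**Remark 3.** For $\mathrm X=\mathrm P$, this is the law and gain condition of Theorem 3 of [8]. For $\mathrm X=\mathrm E$, Theorem 5 of [8] has $b\,\hat a_{\mathrm P}$ where we have $b\,a_{\mathrm E}$. It is $a_{\mathrm E}$ that enters the defender-evader kinematics, so we have corrected this term. The printed law leaves an extra disturbance $b(\hat a_{\mathrm P}-a_{\mathrm E})$. The same proof covers it once $\sup_t r|\hat a_{\mathrm P}-a_{\mathrm E}|/K$ is added to the lower bound on $\epsilon$.

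**Remark 4.** Suppose $\tilde e_{\max}=0$. Then $T$ is still finite if $v_{\mathrm P}\ne v_{\mathrm E}$ and the evader follows Theorem 1, because $\dot\lambda_{\mathrm{EP}}=0$ gives $|\dot r_{\mathrm{EP}}|=|V_{\mathrm P}-V_{\mathrm E}|\ge|v_{\mathrm P}-v_{\mathrm E}|$. Otherwise we assume, rather than prove, that the engagement is finite. The evader is not captured in either case.

## 5 Discussion of the Hypotheses

**Executability.** Assumption 1(i) cannot simply be dropped, here or in [8]. Take $T_f<r(0)/(v_{\mathrm D}+v_{\mathrm X})$, and choose $\zeta,\xi,\epsilon$ large enough to meet all the parameter conditions. Since $|\dot r|\le v_{\mathrm D}+v_{\mathrm X}$, no command at all can produce a meeting at $T_f$. We do not characterize the initial states for which the laws remain executable.

**Tuning.** The theorems of [8] include the inequality that $t_*$ is smaller than the times-to-go. This is a requirement on the parameters, since $t_*\to\infty$ as $\zeta\to0$, and Assumption 1(ii) expresses it.

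In indirect cooperation it can be checked at launch. Suppose that $t_*<\min\{\tau(0),T_f\}$ and that the pursuer does not reach the evader before $T_f$. By Lemma 2, $\sigma$ stays between $\sigma(0)$ and $0$, so $\tau(t)\ge\min\{\tau(0),T_f\}-t$. Lemma 3(b) then excludes $T\le t_*$.

**The deviated pursuit course.** In [8], convergence to this course is established by showing that $\sigma$ vanishes, and we have proved the same. Equation (6) shows when the deviation angle is then literally constant. Consider an interval on which $\sigma=0$ and $a_{\mathrm X}=0$. In direct cooperation, suppose also that the pursuer and the evader fly straight on a collision course. Then $\dot\tau=-1$, so $H\dot\delta=0$. As $H\neq0$ almost everywhere, $\delta$ is constant and $a_{\mathrm D}=v_{\mathrm D}\dot\lambda$.

## 6 Conclusions

Under Assumption 1, the capture theorems of [8] follow from the identity $\dot\tau=-1-U-b\,a_{\mathrm X}$, which comes from differentiating a dot product and a cross product. The stance selects $\mathrm X$, the mode of cooperation selects $U$, and one integral bounds the settling time in every case. A natural next question is to determine the initial geometries and meeting times for which the laws avoid both singularity and saturation.

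## References

[1] R. L. Boyell, "Defending a moving target against missile or torpedo attack," *IEEE Trans. Aerospace and Electronic Systems*, vol. AES-12, no. 4, 1976.

[2] T. Shima, "Optimal cooperative pursuit and evasion strategies against a homing missile," *J. Guidance, Control, and Dynamics*, vol. 34, no. 2, 2011.

[3] S. R. Kumar and T. Shima, "Cooperative nonlinear guidance strategies for aircraft defense," *J. Guidance, Control, and Dynamics*, vol. 40, no. 1, 2017.

[4] N. A. Shneydor, *Missile Guidance and Pursuit: Kinematics, Dynamics and Control*, Horwood, 1998.

[5] D. Ghose, *Guidance of Missiles*, NPTEL lecture notes, Lecture 17, 2012.

[6] R. Livermore and T. Shima, "Deviated pure-pursuit-based optimal guidance law for imposing intercept time and angle," *J. Guidance, Control, and Dynamics*, vol. 41, no. 8, 2018.

[7] S. R. Kumar and D. Mukherjee, "Deviated pursuit based interception at a priori fixed time," *J. Guidance, Control, and Dynamics*, vol. 42, 2019.

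[8] A. Sinha, S. R. Kumar and D. Mukherjee, "Three-agent time-constrained cooperative pursuit-evasion," *J. Intelligent & Robotic Systems*, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895. Theorem numbers and formulas refer to the arXiv version.

[9] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automatic Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[10] C. E. Mungan, "A classic chase problem solved from a physics perspective," *European J. Physics*, vol. 26, pp. 985–990, 2005.

[11] V. Haimo, "Finite time controllers," *SIAM J. Control and Optimization*, vol. 24, no. 4, pp. 760–770, 1986.

[12] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres and M. Defoort, "Enhancing the settling time estimation of a class of fixed-time stable systems," *Int. J. Robust and Nonlinear Control*, 2019; arXiv:1809.07012.
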